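# SIMULTANEOUS INFERENCE FOR FUNCTIONAL TIME SERIES AT ALMOST EVERY SEGMENT LENGTH: A SHARP SMOOTHNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** A functional time series is often made by cutting one continuous record into segments of length $\tau$. We study the centered mean function when the record is a $\tau$-periodic signal plus a stationary ergodic noise $Z$ with finite variance. The noise is not perfectly predictable, and its predictable part is zero or has singular spectrum. No rate is imposed on the decay of dependence. If $\int_0^1h^{-3/2}\|Z(h)-Z(0)\|_2\,dh<\infty$, then for almost every $\tau$ the sample mean obeys a central limit theorem in $C[0,1]$. Under smoothing conditions, the B-spline estimator is then oracle efficient and its simultaneous confidence band is asymptotically correct. The integral condition is exact among concave moduli of continuity. There is even a bounded noise with Hölder-$1/2$ paths for which the uniform root-$n$ rate of the sample mean fails at every $\tau$. If the noise has a derivative whose prediction at lag $u$ decays like $u^{-\gamma}$, $0<\gamma\le1/2$, then the exceptional lengths have Hausdorff dimension at most $1-2\gamma$, and this bound is sharp. Extending the limit theorem to all bounded Hölder noises with polynomially decaying prediction would imply the Lindelöf hypothesis.

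**Key words and phrases:** B-spline, ergodic process, Hausdorff dimension, martingale approximation, oracle efficiency, simultaneous confidence band.

## 1. Introduction

Inference for a sample of curves usually begins with the mean function. For independent curves recorded with error on a dense grid, simultaneous confidence bands (SCBs) were constructed by Degras (2011) and Cao et al. (2012). The latter showed that a spline estimator is oracle efficient, meaning that it is asymptotically equivalent to the average of the unobserved curves.

For functional time series (Bosq (2000)), such results have been obtained by prescribing how fast serial dependence fades. Horváth et al. (2013) assume $m$-approximability, Chen and Song (2015) bound physical dependence measures, and Dette et al. (2020) assume $\varphi$-mixing. Li and Yang (2023) use a functional moving average with geometrically decaying coefficients. Recent extensions treat sparse sampling (Cai and Hu (2024)) and partially observed curves (Bastian and Kutta (2026)). Decay rates cannot be verified from a finite record, so one would like to know how far they are needed.

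The data analysis in Li and Yang (2023) suggests a way to approach this question. Their curves are consecutive half-second pieces of a single resting-state electroencephalogram (EEG), and they note that the record could have been divided differently. The segment length is therefore a parameter of the problem. For a record consisting of a $\tau$-periodic signal and a stationary noise $Z$, the trajectories are

$$\eta_t(x)=m(x)+\xi_t(x),\qquad \xi_t(x)=Z\{\tau(t-1+x)\},\qquad x\in[0,1],\quad 1\le t\le n. \tag{1.1}$$

Such data lie outside their moving average model. In that model $\xi_t=\sum_k\xi_{tk}\phi_k$, and scores with different $k$ are uncorrelated at all lags. Continuity of the record gives $\xi_t(1)=\xi_{t+1}(0)$, hence $\sum_k\mathbb E\{\phi_k(1)\xi_{tk}-\phi_k(0)\xi_{t+1,k}\}^2=0$. The lag-one correlation of a moving average is never $\pm1$, so every $\phi_k$ vanishes at both endpoints. The limiting variance then vanishes there too, which their Assumption (A4) excludes.

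We show that in model (1.1), under a qualitative condition on the remote past, a dependence rate can be replaced by smoothness of the noise. If the noise has slightly more than half a derivative in mean square, then the SCB for the centered mean is correct for almost every $\tau$ (Theorems 1 and 2). At half a derivative, the uniform root-$n$ rate can fail for every $\tau$ (Theorem 3). For differentiable noise, a dependence rate determines how large the set of exceptional lengths can be (Theorem 4).

The closest earlier result is that of Peligrad and Wu (2010). They proved that the Fourier transform of a regular stationary sequence is asymptotically normal at almost every frequency, with no dependence rate. Extensions are due to Cohen and Conze (2013) for dynamical systems, Cerovecki and Hörmann (2017) for Hilbert spaces, and Björklund (2026) for random measures. The idea of discarding a null set of frequencies comes from this work. Those theorems concern a fixed frequency, and they exclude no process for lack of smoothness. A band for (1.1) involves all the harmonics $k/\tau$ at once, in the supremum norm. These frequencies are arithmetically related for every $\tau$, and that relation produces the threshold.

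Several other ideas are borrowed. We use Gordin's (1969) martingale approximation and the argument of Bernstein's theorem on absolutely convergent Fourier series (Zygmund (2002)). The counterexamples align phases by Dirichlet's theorem, as is done for large values of the zeta function (Titchmarsh (1986), Chapter 8). Arithmetic obstructions for dilated sums go back to Marstrand (1970), and the exponent $1/2$ occurs for such sums in Berkes (1997). Theorem 4 is in the spirit of Beurling (1940).

Section 2 states the results. Section 3 decomposes the estimation error, Section 4 constructs the band, and Section 5 gives examples. Section 6 concludes, and the Appendix contains the proofs.

## 2. Main results

Write $e(y)=\exp(2\pi\mathrm iy)$, $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$, $\|\cdot\|_\infty$ for the supremum norm, and $\psi^\circ=\psi-\int_0^1\psi$.

A *noise* is a strictly stationary real process $\{Z(u)\}_{u\in\mathbb R}$ with continuous paths, mean zero and finite variance. Let $\mathcal F_u$ be the $\sigma$-field generated up to time $u$, and let $\mathcal F_{-\infty}=\bigcap_u\mathcal F_u$ be the remote past. The predictable part of the noise is $Z^{\rm p}(u)=\mathbb E\{Z(u)\mid\mathcal F_{-\infty}\}$. The spectral measure $\mu$ is defined by $\mathbb EZ(u)Z(0)=\int e(\lambda u)\mu(d\lambda)$. Put $f(\lambda)=\lim_{r\to0}\mu[\lambda-r,\lambda+r]/(2r)$ wherever the limit exists.

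The record is sampled at the multiples of $\tau/N$, where $N$ need not be an integer. With $x_{tj}\in(0,1]$ the sampling points in segment $t$, the data are

$$Y_{tj}=\eta_t(x_{tj})+\sigma(x_{tj})\varepsilon_{tj}.$$

Let $\hat\eta_t$ be the least squares fit to segment $t$ by splines of order $p$ with $J$ equally spaced interior knots. The infeasible estimator and the spline estimator are

$$\bar m=n^{-1}\sum_{t=1}^n\eta_t,\qquad \hat m=n^{-1}\sum_{t=1}^n\hat\eta_t.$$

We use the following assumptions.

**(A1)** The noise is ergodic, $Z\ne Z^{\rm p}$, and the spectral measure $\mu^{\rm p}$ of $Z^{\rm p}$ is singular, possibly zero.

**(A2)** $\displaystyle\int_0^1h^{-3/2}\|Z(h)-Z(0)\|_2\,dh<\infty$.

**(A3)** The function $m$ is Hölder of order $p^*>0$, with $p\ge\max(p^*,2)$, and $\sigma$ is bounded. The $\varepsilon_{tj}$ are iid with mean zero and a finite moment of order $q\ge2$.

**(A4)** As $n\to\infty$, $n=o(J^{2p^*})$ and $J^{1+2/q}=o(N)$. Either $N$ is an integer, or the $p^*$-Hölder norm of $Z$ on $[0,\tau]$ has a finite second moment.

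Assumption (A1) holds for every nonzero noise with trivial remote past. This includes causal functions of a white noise, and strongly mixing processes with arbitrarily slow mixing. Assumption (A2) holds if $\|Z(h)-Z(0)\|_2=O(h^s)$ for some $s>1/2$. Assumptions (A3) and (A4) concern only the smoothing step.

**Remark 1.** With cubic splines, $p^*=4$ and $q=2$, a suitable $J$ exists whenever $n=o(N^4)$. When the sampling is locked to the period, so that $N$ is an integer, the trajectories need not be as smooth as the mean.

The error in the level, $\int_0^1(\bar m-m)$, is the time average of $Z$ over the record. It does not depend on the cut, and it has no rate under (A1). Our main target is therefore the centered mean $m^\circ$. Define

$$G_\tau(x,x')=\frac2\tau\sum_{k=1}^\infty f(k/\tau)\cos\{2\pi k(x-x')\}. \tag{2.1}$$

Call $\tau$ *regular* if the numbers $f(k/\tau)$, $k\ge1$, exist and are summable, and $n^{1/2}(\bar m^\circ-m^\circ)$ converges in distribution in $C[0,1]$ to the centered Gaussian process with covariance $G_\tau$. Call $\tau$ *explosive* if

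$$\liminf_{n\to\infty}\mathbb P\big(n^{1/2}\|\bar m^\circ-m^\circ\|_\infty\le R\big)=0\quad\text{for every }R<\infty.$$

At an explosive $\tau$, every band of width $O_p(n^{-1/2})$ around $\bar m^\circ$ has coverage with lower limit zero. The same is true of such bands around any oracle efficient estimator.

**Theorem 1.** *Under (A1) and (A2), Lebesgue-almost every $\tau>0$ is regular and has $G_\tau(0,0)>0$.*

The next theorem uses the batch means estimator $\hat G$ and the quantile $\hat Q_{1-\alpha}$ of Section 4, with batch length $b$.

**Theorem 2.** *Assume (A1) and (A2). There is a null set, depending only on the law of $Z$, such that the following holds for every $\tau$ outside it. Under (A3) and (A4),*

$$n^{1/2}\|\hat m-\bar m\|_\infty=o_p(1).$$

*If also $b\to\infty$ and $n/b\to\infty$, then $\|\hat G-G_\tau\|_\infty=o_p(1)$, and for every $\alpha\in(0,1)$,*

$$\mathbb P\Big\{|\hat m^\circ(x)-m^\circ(x)|\le n^{-1/2}\hat G(x,x)^{1/2}\hat Q_{1-\alpha}\ \text{for all }x\in[0,1]\Big\}\to1-\alpha. \tag{2.2}$$

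With control of the zero frequency, the band covers $m$ itself, and the noise may depend on the phase.

**Corollary 1.** *In (1.1), let $\xi_t(x)=\sum_{j=1}^K\phi_j(x)Z_j\{\tau(t-1+x)\}$ with continuous $\phi_j$. Let $(Z_1,\dots,Z_K)$ be stationary and ergodic, and let it generate $\mathcal F_u$. Suppose that each $Z_j$ is a noise satisfying (A1), (A2) and one of the following:*

- *its spectral measure gives mass $o(r)$ to $[-r,r]$ as $r\to0$;*
- *$\|\mathbb E\{Z_j(u)\mid\mathcal F_0\}\|_2=O(u^{-\gamma})$ for some $\gamma>1/2$.*

*Then, for almost every $\tau$, $n^{1/2}(\bar m-m)$ has a Gaussian limit in $C[0,1]$. Suppose further that the limit has positive variance throughout $[0,1]$, that (A3) and (A4) hold with integer $N$, and that $b,n/b\to\infty$. Then (2.2) holds with all centering omitted.*

The first alternative is a second-order condition, of the kind produced by high-pass filtering. We now show that (A2) cannot be weakened.

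**Theorem 3.** *In each of the following cases there is a noise with $|Z|\le1$ and trivial remote past for which every $\tau>0$ is explosive.*

*(a) Every path satisfies $|Z(u)-Z(v)|\le|u-v|^{1/2}$ for all $u$ and $v$.*

*(b) $\|Z(h)-Z(0)\|_2\le w(h)$ for all $h>0$. Here $w$ is any given continuous, concave, nondecreasing function on $[0,\infty)$ with $w(0)=0$ and $\int_0^1h^{-3/2}w(h)\,dh=\infty$.*

Theorems 1 and 3 give a dichotomy for the noises that satisfy (A1) and have mean-square modulus at most $w$. If $\int_0^1h^{-3/2}w(h)\,dh$ converges, each of them is regular at almost every length. If it diverges, one of them is regular at no length. In case (a), independent copies of the same trajectories obey the central limit theorem in $C[0,1]$ (Jain and Marcus (1975)). The failure thus requires both roughness and dependence.

The next result shows what a dependence rate adds. Suppose that $Z$ has a mean-square derivative $Z'$ with

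$$\|\mathbb E\{Z'(u)\mid\mathcal F_0\}\|_2=O(u^{-\gamma}),\qquad u\to\infty. \tag{2.3}$$

**Theorem 4.** *(a) Assume (A1) and (2.3). If $0<\gamma\le1/2$, the lengths that are not regular form a set of Hausdorff dimension at most $1-2\gamma$. If $\gamma>1/2$ and the remote past is trivial, every length is regular.*

*(b) Let $0\le\gamma<1/2$. Let $E$ be a subset of a compact interval in $(0,\infty)$, with zero $(1-2\gamma)$-dimensional Hausdorff measure. There is a Gaussian noise with trivial remote past that satisfies (2.3) and for which every $\tau\in E$ is explosive.*

The set $E$ may have dimension exactly $1-2\gamma$, so (a) is sharp. The case $\gamma=0$ shows that a null set in Theorem 1 is unavoidable. At the other end, $\gamma>1/2$ is a mixingale condition of the classical size (McLeish (1975)).

One might hope to get below the exponent $1/2$ in exchange for any polynomial dependence rate. Proving this would settle the Lindelöf hypothesis, which states that $\zeta(1/2+\mathrm iy)=O(y^\epsilon)$ for every $\epsilon>0$.

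**Proposition 1.** *Suppose that the Lindelöf hypothesis is false. Then there are $c>0$ and a bounded noise with trivial remote past, uniformly $c$-Hölder paths and $\|\mathbb E\{Z(u)\mid\mathcal F_0\}\|_2=O(u^{-c})$, for which every $\tau>0$ is explosive.*

## 3. Decomposition

Realize the noise, or the vector process of Corollary 1, on its path space with shifts $\vartheta_u$. The operators $T_uX=X\circ\vartheta_u$ form a strongly continuous unitary group on the separable complex space $L^2(\mathbb P)$.

We use the translation representation theorem (Lax and Phillips (1967), Chapter II, Theorem 1.1). Let such a group act on a Hilbert space $\mathcal H$. Let $\mathcal H_0$ be a closed subspace whose images $T_u\mathcal H_0$ increase with $u$, have trivial intersection and have dense union. Then $\mathcal H$ can be identified with $L^2(\mathbb R;\mathcal N)$ for a Hilbert space $\mathcal N$. Under this identification, $T_u$ is translation to the right by $u$, and $\mathcal H_0$ consists of the functions that vanish on $(0,\infty)$.

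Take $\mathcal H=L^2(\mathbb P)\ominus L^2(\mathcal F_{-\infty})$ and $\mathcal H_0=L^2(\mathcal F_0)\ominus L^2(\mathcal F_{-\infty})$. Then $Z(u)-Z^{\rm p}(u)$ is identified with $a(\cdot-u)$, for a kernel $a$ supported in $(-\infty,0]$. Writing $|\cdot|$ for the norm of $\mathcal N$, we have

$$\mu(d\lambda)=|A(\lambda)|^2d\lambda+\mu^{\rm p}(d\lambda),\qquad A(\lambda)=\int a(s)e(\lambda s)\,ds.$$

Fix $\tau$, and define the seminorm

$$\|X\|_+=\limsup_{n\to\infty}n^{-1/2}\Big\|\sum_{t=0}^{n-1}T_{t\tau}X\Big\|_2.$$

Call $D\in L^2(\mathcal F_\tau)$ a martingale difference if $\mathbb E(D\mid\mathcal F_0)=0$. Let $\mathcal M$ be the linear space of those $X\in L^2(\mathbb P)$ for which $\|X-D\|_+=0$ for some martingale difference $D=D(X)$. Since $\|D\|_+=\|D\|_2$, the variable $D(X)$ is unique. The space $\mathcal M$ is closed under $\|\cdot\|_+$: if $X_j\in\mathcal M$ and $\|X-X_j\|_+\to0$, then $D(X_j)$ is Cauchy in $L^2$, and its limit serves as $D(X)$.

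Let $U_i$ be iid standard normal variables, independent of everything else. For random continuous functions $V_t$, put

$$S_{b,i}(V)=b^{-1/2}\sum_{t=(i-1)b+1}^{ib}V_t,\qquad S_b(V)=S_{b,1}(V),\qquad S^*_{b,l}(V)=l^{-1/2}\sum_{i=1}^lU_iS_{b,i}(V).$$

With $\omega(\psi,h)$ the modulus of continuity of $\psi$, let

$$\rho_V(h)=\sup_{b,l}\big\|\omega\{S^*_{b,l}(V),h\}\big\|_2.$$

Taking $l=1$ shows that $\rho_V(h)$ also bounds $\|\omega\{S_b(V),h\}\|_2$.

Call a sequence $V_t=V_1\circ\vartheta_{(t-1)\tau}$ *admissible* if $\vartheta_\tau$ is ergodic, $V_1(x)\in\mathcal M$ for every $x$, and $\rho_V(h)\to0$ as $h\to0$. Its long-run covariance is

$$G(x,x')=\mathbb E\,D\{V_1(x)\}D\{V_1(x')\}.$$

This is the pointwise limit of the covariance of $S_n(V)$. It is continuous, because $\|V_1(x)-V_1(x')\|_+\le\rho_V(|x-x'|)$. Also, $\sup_{b,l}\mathbb E\|S^*_{b,l}(V)\|_\infty^2<\infty$. It follows that admissible sequences form a linear space, closed under multiplication by continuous functions.

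**Proposition 2.** *Put $\theta=1/\tau$, and suppose that the following conditions hold.*

*(C1) The shift $\vartheta_\tau$ is ergodic.*

*(C2) For each integer $k\ne0$ there is $v_k\in\mathcal N$ such that, as $r\to0$,*

$$\int_{|\lambda-k\theta|\le r}|A(\lambda)-v_k|^2d\lambda+\mu^{\rm p}[k\theta-r,k\theta+r]=o(r).$$

*(C3) $\sum_{k\ne0}M_k^{1/2}<\infty$, where $M_k=\sup_{0<r\le\theta/2}\mu[k\theta-r,k\theta+r]/(2r)$.*

*Then $\xi_t^\circ$ is admissible, with long-run covariance $G_\tau$.*

It remains to account for smoothing. Let $\Pi_t$ be the least squares spline operator of segment $t$, and let $\boldsymbol\varepsilon_t=\{\sigma(x_{tj})\varepsilon_{tj}\}_j$. Then

$$\Delta_t=\hat\eta_t-\eta_t=(\Pi_tm-m)+(\Pi_t\xi_t-\xi_t)+\Pi_t\boldsymbol\varepsilon_t. \tag{3.1}$$

With $l=\lfloor n/b\rfloor$, we need these errors to satisfy

$$\mathbb E\|S_n(\Delta)\|_\infty^2+\max_{i\le l}\mathbb E\|S_{b,i}(\Delta)\|_\infty^2+\mathbb E\|S^*_{b,l}(\Delta)\|_\infty^2\to0. \tag{3.2}$$

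**Proposition 3.** *Let $V_t$ be admissible, with long-run covariance $G$.*

*(a) $S_n(V)$ converges in distribution in $C[0,1]$ to a centered Gaussian process $\varphi$ with covariance $G$.*

*(b) Suppose that $G(x,x)>0$ on $[0,1]$ and $b,l\to\infty$. Let the $\Delta_t$ be any random continuous functions satisfying (3.2). Apply Section 4 to the curves $\psi+V_t+\Delta_t$, where $\psi$ is fixed. Then $\|\hat G-G\|_\infty=o_p(1)$, and the band around the average curve covers $\psi$ with probability tending to $1-\alpha$.*

## 4. Implementation

### 4.1 Covariance estimation

We use the batch means estimator of Li and Yang (2023), applied to the centered curves. Let $\hat\delta_i$ be the average of $\hat\eta_t^\circ$ over $(i-1)b<t\le ib$, and let $\bar\delta$ be the average of $\hat\delta_1,\dots,\hat\delta_l$. Set

$$\hat G(x,x')=\frac bl\sum_{i=1}^l\{\hat\delta_i(x)-\bar\delta(x)\}\{\hat\delta_i(x')-\bar\delta(x')\}.$$

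Their choice $b=\lfloor n^{1/5}\rfloor$ is allowed, as is any choice with $b,l\to\infty$.

### 4.2 Estimating the percentile

Given the data, the process

$$\hat\varphi=(b/l)^{1/2}\sum_{i=1}^lU_i(\hat\delta_i-\bar\delta)$$

is Gaussian with covariance $\hat G$. Let $\hat Q_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $\sup_x|\hat\varphi(x)|/\hat G(x,x)^{1/2}$. It can be computed by simulating the $U_i$. The band is

$$\hat m^\circ(x)\pm n^{-1/2}\hat G(x,x)^{1/2}\hat Q_{1-\alpha},\qquad x\in[0,1].$$

## 5. Examples

**Example 1.** Let $Z$ be a centered, nonconstant Lipschitz function of $\int_{-\infty}^ua(u-s)\,dW(s)$. Here $W$ is Brownian motion, and $a\ne0$ is absolutely continuous with $a(0)=0$ and $a,a'\in L^2(0,\infty)$. Then (A1) and (A2) hold, however slowly $a$ decays. The covariance may decay only logarithmically, in which case the level converges at a logarithmic rate. The band for $m^\circ$ still has width of order $n^{-1/2}$ and correct asymptotic coverage, for almost every $\tau$.

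**Example 2.** The noises in Theorem 3 consist of bursts of the chirp $e(\beta\log u)$. Since

$$e\{\beta\log(t\tau)\}=e(\beta\log\tau)\,e(\beta\log t),$$

a change of $\tau$ merely rotates the sampled chirp. Suppose that a burst has frequency of order $M$, and that $\beta\log k$ is nearly an integer for all the relevant harmonics $k$. These harmonics then add in phase for all lengths in a compact range at once. The gain is a factor $M^{1/2}$, which is exactly what Hölder continuity of order $1/2$ takes away. Superposing many octaves gives divergence at the threshold.

## 6. Concluding remarks

In model (1.1), under (A1), the integral test (A2) decides whether the usual band can be justified without a dependence rate. If an experimenter draws the stimulus period from a density, and the law of the noise does not depend on that choice, then the guarantee applies with probability one.

The results have limits. They do not certify a prescribed $\tau$, unless a condition such as $\gamma>1/2$ in Theorem 4 is added. They are not uniform over noise laws, and they treat $\tau$ as known. Theorem 3 concerns the sample mean and estimators equivalent to it. We do not know whether another estimator can attain the root-$n$ rate below the threshold.

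## Appendix

### A.1 Preliminaries

Constants $C$ may change from line to line.

**Lemma A.1.** *Under (A3) and (A4), if $\rho_\xi(h)\to0$ as $h\to0$, then the errors (3.1) satisfy (3.2).*

PROOF. Let $\mathbf X_t$ be the B-spline design matrix of segment $t$. The banded matrix $N^{-1}\mathbf X_t^\top\mathbf X_t$ differs from the $L^2$ Gram matrix of the B-splines by $O(1/N)$ in each entry. The inverse of the Gram matrix has maximum row-sum norm $O(J)$; see Cao et al. (2012), Lemma A.3. As $J=o(N)$, the same holds for $(N^{-1}\mathbf X_t^\top\mathbf X_t)^{-1}$, uniformly in $t$.

The operators $\Pi_t$ are therefore uniformly bounded on $C[0,1]$, and they reproduce splines. With $\|\cdot\|_{(p^*)}$ the Hölder norm, the Jackson bounds (de Boor (2001), Chapter XII) give

$$\|\Pi_t\psi-\psi\|_\infty\le C\omega(\psi,1/J),\qquad \|\Pi_t\psi-\psi\|_\infty\le CJ^{-p^*}\|\psi\|_{(p^*)}.$$

Each sum in (3.2) has the form $\sum_{t\le n}c_t\Delta_t$, with weights independent of the data and $\mathbb E\sum c_t^2=1$. We bound the $L^2(\mathbb P)$ norm of its supremum, term by term in (3.1).

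The first term contributes $O(n^{1/2}J^{-p^*})$ by the Cauchy–Schwarz inequality. So does the second, if the Hölder norm of $Z$ is square integrable. If instead $N$ is an integer, then $\Pi_t=\Pi$ does not depend on $t$. The second term is then $(\Pi-I)\sum c_t\xi_t$, and it contributes at most $C\rho_\xi(1/J)$.

For the third term, condition on the $c_t$. The $\ell$-th B-spline coefficient of $\sum c_t\Pi_t\boldsymbol\varepsilon_t$ is a linear form in the $\varepsilon_{tj}$. Its squared weights sum to at most

$$C\sum_tc_t^2\{(\mathbf X_t^\top\mathbf X_t)^{-1}\}_{\ell\ell}\le CJN^{-1}\sum_tc_t^2.$$

The Marcinkiewicz–Zygmund inequality bounds the $L^q$ norm of the coefficient by a constant times the square root of this quantity. A spline is bounded by its largest coefficient, and there are $J+p$ coefficients. Hence the third term contributes $O(J^{1/2+1/q}N^{-1/2})$. All the bounds tend to zero. ∎

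For a continuous function $g$ with compact support, put

$$\Lambda_\tau g=\sum_{t\in\mathbb Z}g(t\tau)-\tau^{-1}\int g.$$

**Lemma A.2.** *Let $H_i$, $i\ge1$, be random continuous functions with mean zero. Suppose that $H_i$ vanishes outside $(0,L_i)$, where $L_i\ge1$, and that $|H_i|\le\epsilon_i$ for constants with $\sum\epsilon_i\le1$. There is a noise $Z=\sum_iZ_i$, with $|Z|\le1$ and trivial remote past, that has the following properties.*

*(i) Each path of $Z_i$ is a sum of translates of realizations of $H_i$ with disjoint supports. Moreover, $\mathbb E\{Z_i(u)\mid\mathcal F_0\}=0$ for $u>2L_i$, and*

$$\|Z_i(h)-Z_i(0)\|_2^2\le2L_i^{-1}\,\mathbb E\int\{H_i(u+h)-H_i(u)\}^2du.$$

*(ii) A length $\tau$ is explosive if, for every $R$,*

$$\inf_i\sup_y\mathbb P\big(|\Lambda_\tau H_i-y|\le RL_i^{1/2}\big)=0.$$

PROOF. Take independent Poisson processes on $\mathbb R$ with rates $1/L_i$. Mark the points of the $i$-th process with independent copies of $H_i$. Retain a point if no other point of the same process precedes it within distance $L_i$. Let $Z_i(u)$ be the sum, over retained points $u_0$, of the mark evaluated at $u-u_0$.

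The supports are disjoint, so $|Z_i|\le\epsilon_i$ and $\sum Z_i$ converges uniformly. The value $Z_i(u)$ depends only on the marked points in $[u-2L_i,u]$. This gives the conditional expectation in (i), and Kolmogorov's zero–one law shows that the remote past is trivial. At most two marks contribute to an increment, and the retained points have intensity at most $1/L_i$. This gives the inequality in (i).

For (ii), fix an integer $K$ and let $n=\lceil3KL_i/\tau\rceil$. The window $[0,n\tau]$ contains $K$ disjoint blocks of length $3L_i$. In each block, independently and with a fixed probability $c_0>0$, the first third has no point and the second third has at least one. Outside an event of probability $(1-c_0)^K$, there is therefore a retained point $u_0$ with $(u_0,u_0+L_i)\subset(0,n\tau)$.

Take the first such point, and let $x$ be the fractional part of $u_0/\tau$. The mark of $u_0$ contributes exactly a copy of $\Lambda_\tau H_i$ to $\sum_{t\le n}\xi_t^\circ(x)$. Conditioning on all the points and all the other marks gives

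$$\mathbb P\big(n^{1/2}\|\bar m^\circ-m^\circ\|_\infty\le R\big)\le(1-c_0)^K+\sup_y\mathbb P\big\{|\Lambda_\tau H_i-y|\le R(3K/\tau+1)^{1/2}L_i^{1/2}\big\}.$$

Choose $i$ so that the last term is below $1/K$, and let $K\to\infty$. Then $n\to\infty$ as well. ∎

Call a sequence of numbers $\beta\to\infty$ *resonant* if $e(\beta\log k)\to1$ for every positive integer $k$. Such sequences exist. Indeed, the points $\{e(j\log k)\}_{k\ge1}$, $j=1,2,\dots$, have a convergent subsequence in the infinite torus, and one can take differences of widely separated indices. A fixed positive integer multiple of a resonant sequence is resonant.

Fix a smooth function $\chi$ supported in $(1/2,1)$, with $0\le\chi\le1$ and $\kappa=\int\chi(v)v^{-1}dv>0$. For $j\ge0$ and $\beta\ge1$, put

$$g_{j,\beta}(u)=\chi(2^ju/\beta)\,e(\beta\log u).$$

This function is supported in $(2^{-j-1}\beta,2^{-j}\beta)$, and

$$|g_{j,\beta}|\le1,\qquad|g_{j,\beta}'|\le C2^j. \tag{A.1}$$

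**Lemma A.3.** *Fix $j$. Along a resonant sequence, uniformly for $\tau$ in compact subsets of $(0,\infty)$,*

$$\beta^{-1/2}\Lambda_\tau g_{j,\beta}=e\{\beta\log(\beta\tau)-\beta-1/8\}\{\kappa_j(\tau)+o(1)\},\qquad \kappa_j(\tau)=\sum_{k\ge1}k^{-1}\chi(2^j\tau/k).$$

*Moreover, $\kappa_j(\tau)\to\kappa$ as $j\to\infty$, uniformly on the same sets.*

PROOF. By Poisson summation, $\Lambda_\tau g_{j,\beta}=\tau^{-1}\sum_{k\ne0}\hat g(k/\tau)$, where

$$\hat g(\lambda)=\int g_{j,\beta}(u)e(-\lambda u)\,du=\beta\,e(\beta\log\beta)\int\chi(2^jv)\,e\{\beta(\log v-\lambda v)\}\,dv.$$

If $\lambda\notin[2^{j-1},2^{j+2}]$, then $|1/v-\lambda|\ge c(1+|\lambda|)$ on the support, with $c$ depending only on $j$. Two integrations by parts give $\hat g(\lambda)=O\{\beta^{-1}(1+|\lambda|)^{-2}\}$.

For $\lambda$ in that interval, the phase has one critical point, $v=1/\lambda$. Its value there is $-\log\lambda-1$, and its second derivative is $-\lambda^2$. The stationary phase formula (Hörmander (1990), Section 7.7) gives, uniformly in $\lambda$,

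$$\hat g(\lambda)=\beta^{1/2}\lambda^{-1}\chi(2^j/\lambda)\,e\{\beta\log(\beta/\lambda)-\beta-1/8\}+O(\beta^{-1/2}).$$

Put $\lambda=k/\tau$ and sum. Only boundedly many $k$ have a nonzero main term, and $e(-\beta\log k)\to1$ for each of them. Finally, $\kappa_j(\tau)$ is a Riemann sum with mesh $(2^j\tau)^{-1}$ for $\int\chi(1/v)v^{-1}dv=\kappa$. ∎

### A.2 Proof of Proposition 2

*Step 1: equicontinuity.* Centering does not change a modulus of continuity, so consider $X=S^*_{b,l}(\xi)$. Its covariance is that of $S_b(\xi)$, namely

$$\mathbb EX(x)X(x')=\int e\{y(x-x')\}\,\nu(dy).$$

Here $\nu$ is the image of $F_b(\tau\lambda)\mu(d\lambda)$ under $y=\tau\lambda$, and $F_b(y)=\sin^2(\pi by)/\{b\sin^2(\pi y)\}$.

On $I_k=[k-1/2,k+1/2)$ we have

$$F_b(y)\le\min[b,\{4b(y-k)^2\}^{-1}].$$

The right side is a symmetric decreasing function of $y-k$, with integral $2$ over $\mathbb R$. Integrating over its level sets gives, uniformly in $b$,

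$$\nu(I_k)\le2\theta M_k\quad(k\ne0),\qquad \int_{I_0}y^2\nu(dy)\le\mu(\mathbb R)/4. \tag{A.2}$$

The map that sends the function $y\mapsto e(yx)$ to $X(x)$ extends to an isometry on the closed span of these functions in $L^2(\nu)$. Composing it with the orthogonal projection onto that span gives a contraction from $L^2(\nu)$ to $L^2(\mathbb P)$. Let $X_k(x)$ be the image of $1_{I_k}(y)e(yx)$. Then $X(x)=\sum_kX_k(x)$ in $L^2(\mathbb P)$.

Each $X_k$ is continuously differentiable in mean square, so it has an absolutely continuous version. By the Cauchy–Schwarz inequality,

$$\|\omega(X_k,h)\|_2\le h^{1/2}\Big(\mathbb E\int_0^1|X_k'|^2\Big)^{1/2}\le2\pi h^{1/2}\Big\{\int_{I_k}y^2\nu(dy)\Big\}^{1/2}.$$

The derivative of $e(-kx)X_k(x)$ has $L^2(\mathbb P)$ norm at most $\pi\nu(I_k)^{1/2}$. Hence also

$$\big\|\,\|X_k\|_\infty\big\|_2\le(1+\pi)\nu(I_k)^{1/2}.$$

Since $X$ is continuous, its modulus can be computed on the rationals. Combining these bounds with (A.2),

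$$\rho_\xi(h)\le Ch^{1/2}+C\sum_{k\ne0}\min(1,|k|h^{1/2})M_k^{1/2}.$$

By (C3), this tends to zero as $h\to0$.

*Step 2: one harmonic.* For $k\ne0$, let

$$Y_k=\int_0^1\xi_1^\circ(x)e(-kx)\,dx=\theta\int_0^\tau Z(u)e(-k\theta u)\,du.$$

Let $D_k\in\mathcal H$ be the element identified with the function $s\mapsto\theta v_ke(-k\theta s)1_{(0,\tau]}(s)$. Its support shows that it is a martingale difference. As $e(-k\theta s)$ has period $\tau$, summing $n$ translates of $Y_k$ or of $D_k$ simply replaces $(0,\tau]$ by $(0,n\tau]$. Plancherel's theorem gives

$$n^{-1}\Big\|\sum_{t=0}^{n-1}T_{t\tau}(Y_k-D_k)\Big\|_2^2=\theta\int\Phi_{n\tau}(\lambda-k\theta)\,\varrho(d\lambda). \tag{A.3}$$

Here $\varrho(d\lambda)=|A(\lambda)-v_k|^2d\lambda+\mu^{\rm p}(d\lambda)$, and

$$\Phi_L(y)=L^{-1}\Big|\int_0^Le(yu)\,du\Big|^2\le\min(L,L^{-1}y^{-2}).$$

The $\varrho$-mass of $[k\theta-r,k\theta+r]$ is $O(r)$ for all $r>0$, and it is $o(r)$ as $r\to0$ by (C2). With $L=n\tau$, the integral in (A.3) is at most

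$$\sum_{j\ge0}4^{1-j}L\,\varrho[k\theta-2^j/L,k\theta+2^j/L],$$

which tends to zero by dominated convergence. Thus $Y_k\in\mathcal M$.

Condition (C2) also gives $f(k\theta)=|v_k|^2$. By orthogonality of the exponentials on $(0,\tau]$,

$$\mathbb ED_k\overline{D_{k'}}=\theta f(k\theta)1_{\{k=k'\}}. \tag{A.4}$$

*Step 3: point evaluations.* For $\psi\in L^2[0,1]$,

$$\Big\|\int\xi_1^\circ\psi\Big\|_+\le\rho_\xi(1)\Big(\int|\psi|^2\Big)^{1/2}.$$

Trigonometric polynomials are dense and $\mathcal M$ is closed, so $\int\xi_1^\circ\psi\in\mathcal M$. If $\psi$ is the normalized indicator of an interval of length $h$ containing $x$, then $\|\xi_1^\circ(x)-\int\xi_1^\circ\psi\|_+\le\rho_\xi(h)$. Hence $\xi_1^\circ(x)\in\mathcal M$, and $\xi_t^\circ$ is admissible.

Its long-run covariance is continuous. By dominated convergence, the double Fourier coefficients of this covariance are given by (A.4), and they vanish when either index is zero. Since $\sum_{k\ne0}f(k\theta)\le\sum_{k\ne0}M_k<\infty$, the covariance equals (2.1). ∎

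### A.3 Proof of Proposition 3

For (a), the finite-dimensional distributions converge by the central limit theorem for stationary ergodic martingale differences and the Cramér–Wold device. Tightness follows from $\rho_V(h)\to0$. See Billingsley (1999), Theorems 18.3 and 7.5.

For (b), let $\bar S=l^{-1}\sum_iS_{b,i}(V+\Delta)$, so that

$$b^{1/2}(\hat\delta_i-\bar\delta)=S_{b,i}(V+\Delta)-\bar S.$$

Since $l^{-1}\sum_iS_{b,i}(V)=l^{-1/2}S_{bl}(V)$, condition (3.2) gives $\mathbb E\|\bar S\|_\infty^2\to0$. It then gives $\mathbb E\|\hat G-\tilde G\|_\infty\to0$, where

$$\tilde G(x,x')=l^{-1}\sum_{i=1}^lS_{b,i}(V)(x)\,S_{b,i}(V)(x').$$

For real $X\in\mathcal M$, put $X_t=T_{(t-1)\tau}X$ and $\Gamma(X)=\{l^{-1}\sum_iS_{b,i}(X)^2\}^{1/2}$. This is a random seminorm, and $\|\Gamma(X)\|_2\to\|X\|_+$ because $b\to\infty$.

If $D$ is a martingale difference with $|D|\le K$, then

$$\Gamma(D)^2=(bl)^{-1}\sum_{t\le bl}D_t^2+2(bl)^{-1}\sum_{t\le bl}D_t\sum_sD_s,$$

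where $s$ runs over the earlier indices in the batch of $t$. The first term converges to $\mathbb ED^2$ by the ergodic theorem. The second has orthogonal summands, and its second moment is at most $4K^4/l$.

Bounded martingale differences are dense in $\mathcal M$, as one sees by truncating and subtracting the conditional mean. Hence $\Gamma(X)\to\|X\|_+$ in $L^2$ for every real $X\in\mathcal M$. By polarization, $\tilde G\to G$ pointwise in probability. The expected modulus of continuity of $\tilde G$ at distance $h$ is at most $C\rho_V(h)$, so the convergence is uniform.

Next,

$$\hat\varphi=S^*_{b,l}(V)+S^*_{b,l}(\Delta)-\Big(l^{-1/2}\sum_iU_i\Big)\bar S,$$

so $\limsup_n\mathbb E\,\omega(\hat\varphi,h)\le\rho_V(h)$. On any finite grid, the conditional Gaussian law of $\hat\varphi$ converges in probability to the law of $\varphi$. Refining the grid shows that the conditional law of $\sup_x|\hat\varphi(x)|/\hat G(x,x)^{1/2}$ converges weakly, in probability, to the law of $\sup_x|\varphi(x)|/G(x,x)^{1/2}$.

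The distribution function of this Gaussian norm vanishes at zero. On $(0,\infty)$ it is log-concave and lies strictly between $0$ and $1$. It is therefore continuous and strictly increasing, and $\hat Q_{1-\alpha}$ converges in probability to its $(1-\alpha)$-quantile. Part (a), (3.2) and Slutsky's theorem give the coverage. ∎

### A.4 Proofs of Theorems 1 and 2 and Corollary 1

We verify (C1)–(C3) for almost every $\theta=1/\tau$.

*Condition (C1).* Suppose that $\vartheta_\tau$ is not ergodic. Then $T_u$ acts with period $\tau$ on a nonzero space of functions orthogonal to the constants. It therefore has an eigenfunction of frequency $k\theta$, and $k\ne0$ because the flow is ergodic. A separable space has only countably many eigenfrequencies, so only countably many $\theta$ are excluded. If the remote past is trivial, the translation representation shows that none is excluded.

*Condition (C2).* Almost every real number is an $L^2$ Lebesgue point of $A$ at which the singular measure $\mu^{\rm p}$ has derivative zero. The excluded $\theta$ lie in countably many dilates of a null set.

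*Condition (C3).* Fix $\theta_0>0$, and let

$$M(y)=\sup_{0<r\le\theta_0}\mu[y-r,y+r]/(2r).$$

For $\theta\in[\theta_0,2\theta_0]$ we have $M_k\le M(k\theta)$. The sum of $1/k$ over the positive integers in any interval $[v,2v]$ is at most $2$. Changing variables in each term therefore gives

$$\int_{\theta_0}^{2\theta_0}\sum_{k\ne0}M(k\theta)^{1/2}d\theta\le2\int_{\mathbb R}M(y)^{1/2}dy. \tag{A.5}$$

Put $\mu_j=\mu[j-\theta_0,j+1+\theta_0]$. By the Hardy–Littlewood maximal inequality, the set $\{y\in[j,j+1]:M(y)>s\}$ has measure at most $\min(1,C\mu_j/s)$. Hence $\int_j^{j+1}M^{1/2}\le C\mu_j^{1/2}$. By symmetry of $\mu$ and the Cauchy–Schwarz inequality on dyadic blocks, (A.5) is at most

$$C\sum_{j\in\mathbb Z}\mu[j,j+1)^{1/2}\le C+C\sum_{i\ge0}2^{i/2}\mu[2^i,2^{i+1}]^{1/2}.$$

For $h\in[2^{-i-3},2^{-i-2}]$,

$$\|Z(h)-Z(0)\|_2^2=\int4\sin^2(\pi\lambda h)\,\mu(d\lambda)\ge4\sin^2(\pi/8)\,\mu[2^i,2^{i+1}].$$

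So (A2) makes (A.5) finite. Countably many intervals $[\theta_0,2\theta_0]$ cover $(0,\infty)$, and (C3) holds almost everywhere.

Propositions 2 and 3(a) now show that almost every $\tau$ is regular. By (A1), the kernel $a$ is nonzero and is supported in a half-line. Some coordinate of $A$ is thus a nonzero function of Hardy class, which can vanish only on a null set. Hence $f>0$ almost everywhere, and $G_\tau(0,0)>0$ for almost every $\tau$. This proves Theorem 1.

For these $\tau$, Lemma A.1 gives (3.2), whose first term is the oracle efficiency. Centering at most doubles a supremum norm. Proposition 3(b), applied to $m^\circ+\xi_t^\circ+\Delta_t^\circ$, completes the proof of Theorem 2.

For Corollary 1, we check that (C2) also holds at $k=0$ for each $Z_j$. Under the first alternative it holds with $v_0=0$. Under the second, $Z_j^{\rm p}=0$ and $\int_{s<-u}|a(s)|^2ds=O(u^{-2\gamma})$. The Cauchy–Schwarz inequality on dyadic blocks then shows that $a$ is integrable, so $A$ is continuous.

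The computation in Step 2 of Section A.2, with $k=0$, now gives $\int_0^1Z_j(\tau x)\,dx\in\mathcal M$. For almost every $\tau$, the uncentered segments of each $Z_j$ are therefore admissible, and so is $\xi_t$. Lemma A.1 and Proposition 3 finish the proof. ∎

### A.5 Proof of Theorem 3

Let $\Theta$ and $\Theta_j$ be independent uniform variables on $[0,1]$. For each $i$, we construct $H_i$ so that

$$\sup_y\mathbb P\big(|\Lambda_\tau H_i-y|\le iL_i^{1/2}\big)\le1/i\quad\text{for all }\tau\in[1/i,i]. \tag{A.6}$$

Lemma A.2 then makes every $\tau$ explosive. Given $i$, choose $j_0\ge1$ such that $\kappa_j(\tau)\in[3\kappa/4,3\kappa/2]$ for all $j\ge j_0$ and $\tau\in[1/i,i]$. Below, $c$ is a small constant that does not depend on $i$.

*(a)* For $j_1$ and $L_i=L$ to be chosen, set

$$H_i=c2^{-i}\sum_{j=j_0}^{j_1}2^{-j/2}\operatorname{Re}\{e(\Theta_j)g_{j,2^jL}\}.$$

Every term is supported in $(L/2,L)$. By (A.1),

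$$|H_i(u+h)-H_i(u)|\le Cc2^{-i}\sum_{j\ge0}2^{-j/2}\min(1,2^jh)\le Cc2^{-i}h^{1/2}.$$

For small $c$, the function $H_i$ is bounded by $2^{-i}$ and has Hölder constant at most $2^{-i-1}$. An increment of $Z_i$ involves at most two marks, so $Z$ has Hölder constant at most $1$.

Given $j_1$, take $L$ far out in a resonant sequence. Lemma A.3 then gives, for all $\tau\in[1/i,i]$,

$$L^{-1/2}\Lambda_\tau H_i=c2^{-i}\sum_{j=j_0}^{j_1}r_j\cos(2\pi\Theta_j'),\qquad r_j\in[\kappa/2,2\kappa].$$

The $r_j$ are nonrandom, and the $\Theta_j'$ are independent and uniform. By the Berry–Esseen theorem, the left side of (A.6) is at most $C_i(j_1-j_0+1)^{-1/2}$, with $C_i$ depending only on $i$. Choosing $j_1$ first and $L$ second gives (A.6).

*(b)* Let $w'$ be the right derivative of $w$. For $j\ge1$, put

$$c_j=2^{-j}\{w'(2^{-j})-w'(2^{1-j})\}\ge0,\qquad \tilde w(h)=\sum_{j\ge1}c_j\min(1,2^jh).$$

The derivative of $\tilde w$ at $v$ is $\sum_{j:2^{-j}>v}2^jc_j$. This sum telescopes, and it lies between $w'(2v)-w'(1)$ and $w'(v)$. Hence

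$$w(2h)/2-w'(1)h\le\tilde w(h)\le w(h).$$

Since $\int_0^\infty h^{-3/2}\min(1,2^jh)\,dh=4\cdot2^{j/2}$, the assumption on $w$ gives $\sum2^{j/2}c_j=\infty$. Put $d_j=\min(1,2^{j/2}c_j)$. Then $\sum d_j=\infty$ as well.

With $L_i=\beta$, set

$$H_i=c2^{-i}\operatorname{Re}\Big\{e(\Theta)\sum_{j=j_0}^{j_1}d_jg_{j,\beta}\Big\}.$$

The terms have disjoint supports in $(0,\beta)$, so $|H_i|\le c2^{-i}$. By (A.1), the $L^2(\mathbb R)$ norm of $g_{j,\beta}(\cdot+h)-g_{j,\beta}$ is at most $C(2^{-j}\beta)^{1/2}\min(1,2^jh)$. Lemma A.2(i) gives

$$\|Z_i(h)-Z_i(0)\|_2\le Cc2^{-i}\tilde w(h)\le2^{-i}w(h)$$

for small $c$. Summing over $i$ gives the required modulus.

The phase in Lemma A.3 does not depend on $j$. Given $j_1$, take $\beta$ far out in a resonant sequence. Then, for all $\tau\in[1/i,i]$,

$$\beta^{-1/2}\Lambda_\tau H_i=c2^{-i}r\cos(2\pi\Theta'),\qquad r\ge\frac\kappa2\sum_{j=j_0}^{j_1}d_j,$$

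with $r$ nonrandom and $\Theta'$ uniform. The law of $\cos(2\pi\Theta')$ has a uniformly continuous distribution function. So (A.6) holds once $j_1$ is large enough. ∎

### A.6 Proof of Theorem 4

*(a)* We may assume that $\gamma<1$. By (2.3), $\mathbb E\{Z'(0)\mid\mathcal F_{-\infty}\}=0$, so $\mu^{\rm p}$ has no mass away from the origin. The variable $Z'(0)$ is identified with a kernel $a_1$ supported in $(-\infty,0]$, whose transform is $A_1(\lambda)=2\pi\mathrm i\lambda A(\lambda)$. Condition (2.3) says that $\int_{s<-u}|a_1|^2=O(u^{-2\gamma})$. Hence

$$\int|A_1(\lambda+h)-A_1(\lambda)|^2d\lambda=\int4\sin^2(\pi hs)|a_1(s)|^2ds\le C|h|^{2\gamma}. \tag{A.7}$$

Fix $\theta_0>0$ and put $r_i=2^{-i}\theta_0$. Let $\bar A_i(y)$ be the average of $A_1$ over $[y-r_i,y+r_i]$. Let $s_i(y)^2$ be the average of $|A_1-\bar A_i(y)|^2$ over the same interval, and set

$$\Psi(y)=|\bar A_0(y)|+\sum_{i\ge0}s_i(y).$$

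We have $|\bar A_{i+1}-\bar A_i|\le2^{1/2}s_i$. If $\Psi(y)<\infty$, the averages $\bar A_i(y)$ therefore converge, and $y$ is an $L^2$ Lebesgue point of $A_1$. Also, the average of $|A_1|^2$ over $[y-r,y+r]$ is at most $C\Psi(y)^2$ for all $r\le\theta_0$.

For $\theta\in[\theta_0,2\theta_0]$, this gives $M_k^{1/2}\le C\Psi(k\theta)/|k|$. Both (C2) and (C3) thus follow from

$$\sum_{k\ne0}\Psi(k\theta)/|k|<\infty. \tag{A.8}$$

Let $\nu$ be a measure with $\nu[y-r,y+r]\le Kr^d$ for all $y$ and all $r\le\theta_0$. Write $s_i^2$ as half the average of $|A_1(\lambda)-A_1(\lambda')|^2$ over pairs of points in the interval. Fubini's theorem and (A.7) give

$$\int s_i^2\,d\nu\le CKr_i^{d-1+2\gamma},\qquad\int|\bar A_0|^2d\nu\le CK.$$

By Minkowski's inequality,

$$\|\Psi\|_{L^2(\nu)}\le CK^{1/2}\quad\text{whenever }d>1-2\gamma. \tag{A.9}$$

Let $\gamma\le1/2$, and suppose that the Borel set where (A.8) fails has dimension above $1-2\gamma$. By Frostman's lemma (Mattila (1995), Theorem 8.8), it carries a probability measure $\nu_1$ with $\nu_1[y-r,y+r]\le K_1r^d$ for some $d>1-2\gamma$. The image of $\nu_1$ under $\theta\mapsto k\theta$ satisfies this bound with $K=K_1|k|^{-d}$. By (A.9), the $\nu_1$-integral of the series in (A.8) is at most $C\sum_{k\ne0}|k|^{-1-d/2}<\infty$. This is a contradiction. Condition (C1) excludes only countably many more values, and $\theta\mapsto1/\theta$ preserves dimension. Propositions 2 and 3(a) give the first assertion.

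If $\gamma>1/2$, apply (A.9) to counting measure on $\theta\mathbb Z$, with $d=0$. Then $\sum_k\Psi(k\theta)^2<\infty$, so (A.8) holds for every $\theta$. Triviality of the remote past gives (C1).

*(b)* We may assume that $E$ is nonempty. The set $\{1/\tau:\tau\in E\}$ also has zero $(1-2\gamma)$-dimensional measure. Hence there are intervals with centers $\theta_i$ in a compact subset of $(0,\infty)$ and lengths $\ell_i\le1$, such that $\sum\ell_i^{1-2\gamma}<\infty$ and each point of the set lies in infinitely many of them. Choose $h_i\to\infty$ with $\sum h_i\ell_i^{1-2\gamma}<\infty$.

Let $\psi$ be a smooth probability density supported in $[0,1/10]$. With independent Brownian motions $W_i$, define $Z=\sum_iZ_i$ by

$$Z_i(u)=h_i^{1/2}\ell_i\int\psi\{\ell_i(u-s)\}\cos\{2\pi\theta_i(u-s)\}\,dW_i(s).$$

Both $Z_i$ and $Z_i'$ have variance at most $Ch_i\ell_i$. So $Z$ is a mean-square differentiable Gaussian process with a continuous version. Its remote past is trivial by the zero–one law. Moreover,

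$$\|\mathbb E\{Z'(u)\mid\mathcal F_0\}\|_2^2\le C\sum_{i:\ell_i<1/u}h_i\ell_i\le Cu^{-2\gamma}.$$

The spectral density of $Z_i$ is

$$\frac{h_i}4\big|\hat\psi\{(\lambda-\theta_i)/\ell_i\}+\hat\psi\{(\lambda+\theta_i)/\ell_i\}\big|^2,$$

and $|\hat\psi|\ge0.8$ on $[-3/2,3/2]$. Suppose that $\theta=1/\tau$ lies in the $i$-th interval, with $i$ large. The second term is then small near $\theta$, so the spectral density of $Z$ is at least $h_i/8$ on $[\theta-\ell_i,\theta+\ell_i]$.

For $n\tau\ge1/\ell_i$, the first Fourier coefficient of $n^{1/2}(\bar m^\circ-m^\circ)$ therefore has second moment

$$\theta\int\Phi_{n\tau}(\lambda-\theta)\,\mu(d\lambda)\ge\frac{\theta h_i}8\int_{-1}^1\Phi_1(y)\,dy.$$

For $\tau\in E$, this second moment tends to infinity with $n$. The coefficient is centered Gaussian, and its modulus is at most the supremum norm. Hence $\tau$ is explosive. ∎

### A.7 Proof of Proposition 1

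If the hypothesis is false, there are $c\in(0,1/10)$ and numbers $\beta_j\ge2^j$ such that

$$|\zeta(s)|\ge\beta^{6c}\quad\text{for }s=1/2-2\pi\mathrm i\beta,\quad\beta=\beta_j.$$

For $x\ge2\beta$, Theorem 4.11 of Titchmarsh (1986) gives

$$\zeta(s)=\sum_{1\le t\le x}t^{-s}-\int_0^xv^{-s}dv+O(x^{-1/2}). \tag{A.10}$$

Let $\psi$ be smooth and nonincreasing, equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. Let $L^-$ and $L^+$ be the smallest powers of two that are at least $\beta^c$ and $\beta^2$, respectively.

Fix $\tau$, and average (A.10) against the probability measure $-d\psi(x\tau/L^+)$. For large $j$,

$$\zeta(s)=\sum_{t\ge1}t^{-s}\psi(t\tau/L^+)-\int_0^\infty v^{-s}\psi(v\tau/L^+)\,dv+O(1).$$

With $L^-$ in place of $L^+$, the sum and the integral are both $O(\beta^{c/2})$. For powers of two $L\in(L^-,L^+]$, put

$$g_L(u)=L^{1/2}u^{-s}\{\psi(u/L)-\psi(2u/L)\},\qquad u>0.$$

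Telescoping gives

$$\zeta(s)=\tau^s\sum_LL^{-1/2}\Lambda_\tau g_L+O(\beta^{c/2}).$$

There are $O(\log\beta)$ values of $L$. So for each large $j$, one of them satisfies $|\Lambda_\tau g_L|\ge\beta^{5c}L^{1/2}$.

Each $g_L$ is supported in $(0,L)$, is bounded by $2$, and has Lipschitz constant $O(\beta)$. Apply Lemma A.2 to all the functions

$$H=c'\beta^{-4c}\operatorname{Re}\{e(\Theta)g_L\},$$

indexed by $j$ and $L$, with $c'$ a small constant. For every $\tau$, some of the variables $L^{-1/2}\Lambda_\tau H$ are random-phase cosines with arbitrarily large amplitude. Hence every $\tau$ is explosive.

The $c$-Hölder constant of $H$ is $O(\beta^{-3c})$, and $L^c\|H\|_\infty=O(\beta^{-2c})$. Both bounds are summable over $j$ and $L$. By Lemma A.2(i), the paths of $Z$ are uniformly $c$-Hölder, and $\|\mathbb E\{Z(u)\mid\mathcal F_0\}\|_2=O(u^{-c})$. ∎

## References

Bastian, P. and Kutta, T. (2026). Simultaneous inference for partially observed functional time series. arXiv:2606.31269.

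Berkes, I. (1997). On the convergence of $\sum c_nf(nx)$ and the Lip 1/2 class. *Trans. Amer. Math. Soc.* **349**, 4143–4158.

Beurling, A. (1940). Ensembles exceptionnels. *Acta Math.* **72**, 1–13.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd Edition. Wiley, New York.

Björklund, M. (2026). Completely positive entropy and Fourier central limit theorems for stationary random measures. arXiv:2608.22342.

Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer, New York.

Cai, L. and Hu, Q. (2024). From sparse to dense functional time series: phase transitions of detecting structural breaks and beyond. arXiv:2412.20858.

Cao, G., Yang, L. and Todem, D. (2012). Simultaneous inference for the mean function based on dense functional data. *J. Nonparametr. Stat.* **24**, 359–377.

Cerovecki, C. and Hörmann, S. (2017). On the CLT for discrete Fourier transforms of functional time series. *J. Multivariate Anal.* **154**, 282–295.

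Chen, M. and Song, Q. (2015). Simultaneous inference of the mean of functional time series. *Electron. J. Stat.* **9**, 1779–1798.

Cohen, G. and Conze, J.-P. (2013). The CLT for rotated ergodic sums and related processes. *Discrete Contin. Dyn. Syst.* **33**, 3981–4002.

de Boor, C. (2001). *A Practical Guide to Splines*. Springer, New York.

Degras, D. A. (2011). Simultaneous confidence bands for nonparametric regression with functional data. *Statist. Sinica* **21**, 1735–1765.

Dette, H., Kokot, K. and Aue, A. (2020). Functional data analysis in the Banach space of continuous functions. *Ann. Statist.* **48**, 1168–1192.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* **10**, 1174–1176.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd Edition. Springer, Berlin.

Horváth, L., Kokoszka, P. and Reeder, R. (2013). Estimation of the mean of functional time series and a two-sample problem. *J. R. Stat. Soc. Ser. B* **75**, 103–122.

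Jain, N. C. and Marcus, M. B. (1975). Central limit theorems for $C(S)$-valued random variables. *J. Funct. Anal.* **19**, 216–231.

Lax, P. D. and Phillips, R. S. (1967). *Scattering Theory*. Academic Press, New York.

Li, J. and Yang, L. (2023). Statistical inference for functional time series. *Statist. Sinica* **33**, 519–549.

Marstrand, J. M. (1970). On Khinchin's conjecture about strong uniform distribution. *Proc. London Math. Soc.* **21**, 540–556.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, Cambridge.

McLeish, D. L. (1975). Invariance principles for dependent variables. *Z. Wahrsch. Verw. Gebiete* **32**, 165–178.

Peligrad, M. and Wu, W. B. (2010). Central limit theorem for Fourier transforms of stationary processes. *Ann. Probab.* **38**, 2009–2022.

Titchmarsh, E. C. (1986). *The Theory of the Riemann Zeta-Function*, 2nd Edition. Oxford University Press, Oxford.

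Zygmund, A. (2002). *Trigonometric Series*, 3rd Edition. Cambridge University Press, Cambridge.
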